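# Dynamic Service Fee Pricing with Patient Buyers: Manipulable Instruments and a Phase Transition in Market Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that learns its service fee from market outcomes can use its own fee changes as an instrument. Buyers see this instrument and can respond to it strategically. The existing guarantees require an impatient buyer and become vacuous as her discount factor tends to one. We determine the minimax regret with many buyers and no restriction on patience. Suppose demand is linear, the Herfindahl index of the buyers is at most $h$, and the supply noise $\sigma$ is below a constant. Then the minimax regret over $T$ rounds is

$$\Theta\left(\frac{\log(1+\sigma^2\sqrt T)}{\sigma^2}+T\Big(h^{2/3}\wedge\frac{h^2}{\sigma^4}\Big)\right),$$

with no hidden logarithms. At $\sigma=0$ the rate is $\sqrt T+Th^{2/3}$, and it also holds for smooth nonparametric demand with strongly concave revenue. Our algorithm (i) never lets the strength of its instrument fall below $h^{1/3}$, and (ii) publishes a running estimate that it perturbs in every round. The perturbation gives the buyers' dynamic game a unique subgame-perfect equilibrium, even when they do not discount and observe one another perfectly. The lower bound shows that vanishing exploration is unsafe. Without supply noise, every policy with $\mathcal O(\sqrt T)$ regret against myopic buyers can be driven to linear regret by one patient buyer with market share $\mathcal O(T^{-1/4})$.

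## 1 Introduction

Online platforms set their fees by experimenting on customers who will pay those fees for years. Ai, Simchi-Levi and Zhu [1] model this problem for a platform that observes only market equilibria. They use the fee as an instrumental variable and obtain regret $\widetilde\Theta(\sqrt T\wedge\sigma^{-2})$. Their market has one representative buyer with discount factor $\gamma<1$, and their bounds diverge as $\gamma\to1$. For $\gamma=1$ they refer to the impossibility result of Amin et al. [2].

Real markets have many buyers, and each captures only part of the benefit of a lower fee. We ask how far this protects a platform whose buyers may be as patient as it is.

**Example 1.1.** A freight platform moves its fee up and down by $m$ to measure price sensitivity. A shipper with market share $w$ can order a little more on cheap days and a little less on expensive days. Exaggerating her demand slope by $\delta$ costs her about $\delta^2m^2$ per round and lowers later fees by about $w\delta$. She therefore chooses $\delta\approx w/m^2$. Summed over shippers, the estimate is biased by about $H/m^2$, where $H=\sum_iw_i^2$ is the Herfindahl index. The platform loses about $m^2+H^2/m^4$ per round, which is smallest at $m\approx H^{1/3}$.

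This calculation is only a heuristic. A proof faces three challenges.

1. *Buyers may collude.* Patient buyers who observe each other may sustain joint manipulation through rewards and punishments. They would then behave like a single large buyer.
2. *The platform may use any policy.* It could test for manipulation, correct for it, or offer future discounts in exchange for extra purchases today.
3. *Manipulation changes revenue directly.* The distorted purchases have size $H/m$. Under strong supply noise this can far exceed the loss $H^2/m^4$ from mispricing.

Our contributions are as follows.

- We give an algorithm under which the buyers have exactly one subgame-perfect equilibrium, for every horizon and all discount factors in $[0,1]$ (Theorem 3.1).
- We show that its regret is minimax optimal up to a constant (Theorems 3.2 and 4.3). The phase transition of [1] moves from $\sigma^2\asymp T^{-1/2}$ to $\sigma^2\asymp T^{-1/2}\vee h^{2/3}$. A new phase appears in which regret falls as $\sigma^{-4}$.
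- We show that performing too well against myopic buyers forces linear regret against patient ones. No policy can adapt to unknown concentration (Corollary 4.1).

### 1.1 Related Work

Our results connect pricing against strategic buyers [1–8], learning by small perturbations [9–14], and equilibrium uniqueness in dynamic games [15–19]. Appendix A gives the comparison and identifies the ideas we borrow.

**Notations.** We write $\wedge$ and $\vee$ for minimum and maximum, and set

$$\Lambda(T,\sigma)=\frac{\log(1+\sigma^2\sqrt T)}{\sigma^2},\qquad \Phi(h,\sigma)=h^{2/3}\wedge\frac{h^2}{\sigma^4},$$

with $\Lambda(T,0)=\sqrt T$ and $\Phi(h,0)=h^{2/3}$. The symbol $C$ denotes a positive constant that may change from line to line. All constants depend only on the number $K$ in Assumption 2.1.

## 2 Model and Assumptions

There are $N$ buyers with shares $w_i>0$ summing to one. The platform knows a bound $h\in(0,1]$ on $H=\sum_iw_i^2$.

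**Information structure.** Round $t\le T$ proceeds as follows.

1. Everyone observes $Z_t\sim\mathcal N(0,1)$. The supply shock is $s_t=\sigma Z_t$, where $\sigma\in[0,1]$ is known. Let $\zeta_t\in\{-1,1\}$ be the sign of $Z_t$. When $\sigma=0$, it is just a public coin.
2. The platform posts one fee $a_t$ with $|a_t|\le K+1+|s_t|$. Write $x_t=a_t+s_t$.
3. The buyers observe demand shocks $(\xi_{it})_{i\le N}$ and simultaneously choose quantities $q_{it}\in\mathbb R$, measured per unit of size. Buyer $i$ receives
$$\mathrm{Sur}_{it}=U_i(q_{it}-\xi_{it})-x_tq_{it}.$$
4. The platform observes only the volume $Q_t=\sum_iw_iq_{it}$ and earns $a_tQ_t$. It may then publish a real-valued message.

The $Z_t$ are i.i.d. The demand shock vectors are i.i.d. over time and independent of the $Z_t$. Their coordinates have mean zero and may be arbitrarily correlated.

Let $d_i=(U_i')^{-1}$ be buyer $i$'s demand curve, and let $d=\sum_iw_id_i$.

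**Assumption 2.1.** Fix $K\ge8$. Each $U_i$ is $C^2$ with $-K\le U_i''\le-1/K$. Also $|d_i(0)|\le K$ and $\mathbb E\xi_{it}^2\le K$. The revenue curve $r(x)=xd(x)$ is maximized over $\mathbb R$ at some $c^*\in[0,K]$. On $[-1,K+1]$ it is $C^2$ with $-K\le r''\le-1/K$.

We call a market *linear* if every $d_i$ is affine.

**Assumption 2.2.** Either the market is linear or $\sigma=0$.

The truthful purchase is $d_i(x_t)+\xi_{it}$. Define the individual and aggregate *distortions* by

$$\eta_{it}=q_{it}-d_i(x_t)-\xi_{it},\qquad \eta_t=\sum_iw_i\eta_{it}.$$

**Utility-maximizing buyers.** The platform commits to a policy, that is, to measurable rules for drawing fees and messages given its observations. The buyers know the policy and the market. They observe the entire past, including each other's purchases.

An *equilibrium* is a profile of possibly mixed strategies under which, at every history of every round $t$, buyer $i$ maximizes $\mathbb E\sum_{l\ge t}\gamma_i^{\,l-t}\mathrm{Sur}_{il}$. The discount factors $\gamma_i\in[0,1]$ are unknown to the platform. A buyer is *myopic* if $\gamma_i=0$ and *patient* if $\gamma_i=1$.

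**Performance metric.** Let $a_t^*$ maximize $a\,d(a+s_t)$. We use the revenue regret of [1], and we also isolate the part due to wrong fees:

$$\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\big[a_t^*d(a_t^*+s_t)-a_tQ_t\big],\qquad \mathrm{Mis}(T)=\mathbb E\sum_{t\le T}\big[a_t^*d(a_t^*+s_t)-a_td(x_t)\big].$$

These are related by

$$\mathrm{Regret}(T)=\mathrm{Mis}(T)-\mathbb E\sum_{t\le T}a_t\eta_t.\tag{1}$$

In a linear market, $d(x)=b(2c^*-x)$ for some $b>0$. Then $a_t^*=c^*-s_t/2$ and $\mathrm{Mis}(T)=b\,\mathbb E\sum_t(a_t-a_t^*)^2$.

A policy's regret in a market is the supremum over equilibria, and is $+\infty$ if it induces none. Let $R^*(T,\sigma,h)$ be the infimum over policies of the worst regret in linear markets with $H\le h$.

**Remarks on the model.**

1. Taking $N=1$ and $U_1(q)=(\beta_0-\alpha_0)q-(\alpha_1-\beta_1)q^2/2$ gives the market of [1], with $\sigma=\sigma_S$. As in that analysis, fees and quantities are not truncated at zero.
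2. For $N>1$, the model describes buyers facing a flat supply curve. It also describes $N$ local markets that share a supply shock and a uniform fee, with each local supply slope absorbed into $U_i$.

## 3 Regret Upper Bounds: Strong Instruments and Public Noise

Let $\bar\sigma=\mathbb E|s_t|/2=\sigma/\sqrt{2\pi}$. The constants $\omega>1$, $A$ and $n_1$ below depend only on $K$ and are fixed in Appendix B. The algorithm does not need $T$, the individual shares or the discount factors.

---

**Algorithm 1** JAaI (Jittered Action-as-Instruments).

**Input:** $h,\sigma$. **Initialization:** $c_1=0$.

**For** episode $j=1,2,\dots$:

1. Set $m_j=\bar\sigma\vee n_j^{-1/4}\vee h^{1/3}$ and $\tau_j=Ah/m_j^2$. Set the index $y\leftarrow c_j$.
2. In each of the next $n_j$ rounds:
   - Post $a_t=c_j-s_t/2+(m_j-\bar\sigma)\zeta_t$ and observe $Q_t$.
   - Draw $J_t\sim\mathcal N(0,\tau_j^2/n_j)$. In the episode's last round, use variance $\tau_j^2$ instead.
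   - With $\psi_t=(1+c_j\zeta_t/m_j)/(Kn_j)$, update $y\leftarrow y+\psi_tQ_t+J_t$ and publish $y$.
3. Let $c_{j+1}$ be the projection of $y$ onto $[0,K]$, and let $n_{j+1}=\lfloor\omega n_j\rfloor$.

---

The instrument is $\zeta_t$, and $m_j=\mathbb E[\zeta_tx_t]$ is its strength. The platform adds to the supply shock only when that shock is too weak. Under truthful play, $Q_t(1+c_j\zeta_t/m_j)$ estimates $r'(c_j)$, so each episode takes one gradient step.

### 3.1 Public Noise Rules Out Collusion

Under perfect monitoring, small individual influence does not by itself prevent collusion. If late rounds have several equilibria, the choice among them can enforce agreements in earlier rounds [15]. The jitter $J_t$ smooths the continuation payoffs so that no such choice arises.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold and $H\le h$. For every $T$ and all $\gamma_i\in[0,1]$, Algorithm 1 induces a unique equilibrium. It is pure, and in every round of episode $j$,*

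$$|\eta_{it}|\le Cw_i/m_j.$$

One round of jitter provides very little smoothing. However, a strategic effect that occurs $l$ rounds ahead is smoothed by $l$ independent jitters. The proof uses this to control the derivatives of continuation payoffs over any horizon.

### 3.2 Regret against Arbitrarily Patient Buyers

The jitter has the same order as the bias that manipulation causes anyway, so it does not worsen the rate.

**Lemma 3.1.** *In the equilibrium of Theorem 3.1,*

$$\big(\mathbb E(c_j-c^*)^2\big)^{1/2}\le C\Delta_j,\qquad\text{where }\Delta_j=\frac1{m_j\sqrt{n_j}}+\frac h{m_j^2}.$$

**Theorem 3.2.** *In the equilibrium of Theorem 3.1, both $\mathrm{Regret}(T)$ and $\mathrm{Mis}(T)$ are at most*

$$C\big(\Lambda(T,\sigma)+T\,\Phi(h,\sigma)\big).$$

The third challenge is resolved by a cancellation. When supply noise alone provides the instrument, $\mathbb E[a_t\psi_t]=0$. Purchases withheld in some rounds and added in others then have no first-order effect on revenue.

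## 4 Regret Lower Bounds: Phase Transition

A *test market* has myopic buyers, a common shock $\xi_{it}=\xi_t\sim\mathcal N(0,1)$, and identical demands $b(2c-x)$ with $b\in[1,4]$ and $c\in[1/2,1]$. The shares play no role in such a market.

Fix a policy. Let $T\rho_0$ be its worst regret over test markets. Let $T\rho_1\ge T\rho_0$ be its worst regret over all linear markets with $H\le h$. Our first result removes a logarithmic loss from the lower bound of [1].

**Theorem 4.1.** *Every policy satisfies $T\rho_0\ge\Lambda(T,\sigma)/C$.*

A small $\rho_0$ means that the policy experiments little, which makes it cheap to deceive.

**Theorem 4.2.** *There is a constant $C_2\ge1$ such that every policy satisfies*

$$1\wedge\frac h{\sigma^2+\rho_0}\le C_2\big(\sqrt{\rho_1}+h\big).$$

*The proof uses only test markets and markets with one patient buyer of share $\sqrt h/2$, all other buyers being myopic.*

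Combining these results with Theorem 3.2 gives our main theorem.

**Theorem 4.3.** *There is a constant $\sigma_0>0$ such that, for all $T\ge1$, $h\in(0,1]$ and $\sigma\in[0,\sigma_0]$,*

$$R^*(T,\sigma,h)=\Theta\big(\Lambda(T,\sigma)+T\,\Phi(h,\sigma)\big).$$

*For $\sigma=0$, the rate $\Theta(\sqrt T+Th^{2/3})$ is also minimax over all markets with $H\le h$ that satisfy Assumption 2.1.*

If $h\le T^{-3/4}$, patience does not change the order of regret. If $h>T^{-3/4}$, there are up to three phases.

| Supply variance | Minimax regret | Source of the loss |
|---|---|---|
| $\sigma^2\le h^{2/3}$ | $\Theta(Th^{2/3})$ | experiments large enough to resist manipulation |
| $h^{2/3}\le\sigma^2\le Th^2$ | $\widetilde\Theta(Th^2/\sigma^4)$ | manipulated responses to supply shocks |
| $\sigma^2\ge Th^2$ | $\widetilde\Theta(1/\sigma^2)$ | sampling error |

The next statement follows directly from Theorem 4.2.

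**Corollary 4.1.** *If $\sigma^2+\rho_0\le h\le1/(2C_2)$, then $\rho_1\ge1/(4C_2^2)$.*

This loss per round does not shrink with $h$. At $\sigma=0$, it applies to every policy with $\rho_0=\mathcal O(T^{-1/2})$ once $h$ is a large enough multiple of $T^{-1/2}$. Algorithm 1, given that $h$, has regret $\mathcal O(T^{2/3})$. Hence no policy is rate-optimal for all $h$ simultaneously.

The exponent $2/3$ does not depend on having a dominant buyer. Call a policy *smooth* if it uses past volumes only through its published messages, and the law of each message is continuous in the current volume in total variation. Algorithm 1 is smooth. So is any policy that operates on volumes published with arbitrarily small Gaussian errors. Define

$$H_*=\max_{v>0}\sum_{i:\,v\le w_i\le2v}w_i^2.$$

**Theorem 4.4.** *Fix any shares, any $\sigma\in[0,1]$ and any smooth policy. Some linear market with these shares has an equilibrium in which*

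$$\mathrm{Mis}(T)\ge\big(\Lambda(T,\sigma)+T\,\Phi(H_*,\sigma)\big)/C.$$

*Moreover, $H_*\ge H/(2\lceil\log_2(2/H)\rceil)$, and $H_*=H=1/N$ for equal shares.*

With $N$ equal buyers and no supply noise, the optimal mispricing loss among smooth policies is therefore $\Theta(\sqrt T+TN^{-2/3})$.

## 5 Conclusion

When buyers may be fully patient, their concentration determines how well a platform can learn. An instrument must be strong enough to make a false response costly, and more data do not relax this requirement.

Several cases remain open. For a prescribed share vector, our lower bound concerns mispricing under smooth policies. It does not exclude recovering revenue by inducing extra purchases. We also do not cover nonlinear demand together with supply noise, or buyers who move each other's price within a round.

## A Literature Review

**Pricing with Strategic Buyers.** The closest work is [1], from which we take the market, the benchmark and the use of fees as instruments. The guarantees in [1–4] grow at least linearly in the buyer's discounted horizon, so they say nothing at $\gamma=1$.

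Huang et al. [5] and Abernethy et al. [6] use differential privacy to learn from bidders who appear in a limited number of rounds. Competition and small individual influence are exploited in [7, 8]. These papers work with individual bids. Our buyers participate in every round, pay one fee, and are observed only in aggregate. To our knowledge, the rate $\Phi(h,\sigma)$ has not appeared before.

**Learning by Small Perturbations.** Our update is of Kiefer–Wolfowitz type [9]. Wager and Xu [10] use small perturbations to optimize a platform in equilibrium. Our lower bounds use the uninformative prices of [11] and the van Trees method of [1, 12]. Learning from a single agent's manipulable data is studied in [13, 14]. Here the cost of manipulation is set by the size of the platform's own experiments. Lemma C.2 is a discrete envelope argument in the spirit of [20], and Theorem 4.4 uses a potential function [21] in each round.

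**Uniqueness in Dynamic Games.** Anti-folk theorems [16, 17] limit collusion by hiding individual actions in noise. The bounds in [17] scale with $1/(1-\gamma)$. Our noise hides no action. The idea that public shocks can restore uniqueness appears in [18, 19] for a continuum of players. We need a quantitative version for finitely many players that is uniform in the horizon.

## B Omitted Proof in Section 3

Set

$$\lambda=1-\frac1{2K^2},\quad \omega=\lambda^{-1/2},\quad C_0=K(K+2),\quad L=\frac{2(C_0+2)}{1-\lambda\omega},\quad A=160KL^2.$$

Then $1<\omega<2$, $\lambda\omega<1$ and $\omega(C_0+\lambda L+2)\le L$. Choose $n_1$ large enough that $\lfloor\omega n\rfloor\ge\sqrt\omega\,n$ for all $n\ge n_1$ and that Lemma B.1 holds. The definitions give

$$m_j\le1,\qquad \tau_{j+1}\le2\tau_j,\qquad \Delta_j\le\sqrt\omega\,\Delta_{j+1},\qquad m_j\le\Delta_j\ \text{ if }m_j>\bar\sigma.\tag{2}$$

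For the last claim, $m_j=n_j^{-1/4}$ makes the first term of $\Delta_j$ equal to $m_j$, and $m_j=h^{1/3}$ does the same for the second.

Within an episode we drop the subscript $j$ and number the rounds $1,\dots,n$. Then $x_t=c+z_t$, where

$$z_t=s_t/2+(m-\bar\sigma)\zeta_t,\qquad \mathbb Ez_t=0,\qquad \mathbb E[\zeta_tz_t]=\mathbb E|z_t|=m,\qquad \mathbb Ez_t^2\le2.$$

Write $\bar\xi_t=\sum_iw_i\xi_{it}$, and let $Q_t^\circ=d(x_t)+\bar\xi_t$ be the truthful volume. Surplus decomposes as

$$\mathrm{Sur}_{it}=\mathrm{CS}_i(x_t)-x_t\xi_{it}-B_i(x_t,\eta_{it}),$$

where

$$\mathrm{CS}_i(x)=U_i(d_i(x))-xd_i(x),\qquad B_i(x,\eta)=U_i(d_i(x))-U_i(d_i(x)+\eta)+x\eta.$$

We have $\mathrm{CS}_i'=-d_i$ and $|d_i'|\le K$. Also $B_i(x,\eta)\ge B_i(x,0)=0$ and $\partial_\eta^2B_i\ge1/K$.

### B.1 Useful Facts for Proving Theorem 3.1

Let $F(c)=c+\sum_{t\le n}\psi_tQ_t^\circ$ be the final index without distortion or jitter. We regard it as a random function of the base fee $c$.

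**Lemma B.1.** *For $c,c'\in[0,K]$,*

$$\|F(c)-F(c')\|_{L^2}\le\lambda|c-c'|,\qquad \|F(c^*)-c^*\|_{L^2}\le C\Delta.$$

*Proof.* We have $F(c)=c+(Kn)^{-1}\sum_tX_t(c)$, with i.i.d. terms

$$X_t(c)=\big(d(c+z_t)+\bar\xi_t\big)(1+c\zeta_t/m).$$

Let $g(c)=\mathbb EX_t(c)$. In a linear market, $g(c)=b(2c^*-c)-bc=r'(c)$. If $\sigma=0$, then $z_t=m\zeta_t$ and

$$g(c)=\frac{r(c+m)-r(c-m)}{2m}.$$

In both cases $-K\le g'\le-1/K$ on $[0,K]$. Hence $\mathbb EF$ is $(1-K^{-2})$-Lipschitz. Moreover, $g(c^*)=0$ in the first case, and $|g(c^*)|\le Km\le K\Delta$ in the second by (2).

On $[0,K]$, both $|X_t|$ and $|X_t'|$ are at most $C(1+|z_t|+|\bar\xi_t|)/m$. So the standard deviation of $F(c^*)$ is at most $C/(m\sqrt n)$, and that of $F(c)-F(c')$ is at most $C|c-c'|/(m\sqrt n)$. Since $m\sqrt n\ge n_1^{1/4}$, both claims hold for large $n_1$. ∎

The next lemma solves a single round.

**Lemma B.2.** *Fix $x$, $\psi$ and $Y^\circ$. Let $W_i$ be bounded $C^2$ functions with $|W_i'|\le L_1$ and $|W_i''|\le L_2$. Suppose $Kh\psi^2\le\beta$ and $\beta L_2\le1/2$. Consider the game in which buyer $i$ chooses $\eta_i\in\mathbb R$ and receives*

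$$W_i(Y)-B_i(x,\eta_i),\qquad Y=Y^\circ+\psi\sum_lw_l\eta_l.$$

*This game has a unique Nash equilibrium. It is pure and satisfies*

$$\eta_i=d_i\big(x-\psi w_iW_i'(Y)\big)-d_i(x).\tag{3}$$

*Buyer $i$'s equilibrium payoff is $W_i(Y^\circ)+R_i(Y^\circ)$, where $|R_i|\le2\beta L_1^2$ and $|R_i'|\le5\beta L_1L_2$.*

*Proof.* The second derivative of buyer $i$'s payoff in her own action is at most $-1/K+\psi^2w_i^2L_2\le-1/(2K)$. This remains true against mixed opponents. So best responses are unique, and the equilibria are exactly the pure solutions of the first-order conditions. These conditions are (3).

Write $\eta_i(Y)$ for the right side of (3), and let $\Gamma(Y)=\psi\sum_iw_i\eta_i(Y)$. Then

$$|\eta_i|\le K|\psi|w_iL_1,\qquad |\eta_i'|\le K|\psi|w_iL_2,\qquad |\Gamma|\le\beta L_1,\qquad |\Gamma'|\le\beta L_2\le\tfrac12.$$

Thus $Y=Y^\circ+\Gamma(Y)$ has a unique solution. It is $C^1$ in $Y^\circ$, and its derivative $Y'$ satisfies $|Y'-1|\le2\beta L_2\le1$.

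Now $R_i=W_i(Y)-W_i(Y^\circ)-B_i(x,\eta_i)$. The first difference has absolute value at most $\beta L_1^2$. Comparing the best response with $\eta_i=0$ gives $0\le B_i\le L_1|\psi|w_i|\eta_i|\le\beta L_1^2$. This bounds $R_i$.

Finally, the first-order condition $\partial_\eta B_i=\psi w_iW_i'(Y)$ gives

$$R_i'=\big[W_i'(Y)-W_i'(Y^\circ)\big]+W_i'(Y)(Y'-1)-\psi w_iW_i'(Y)\,\eta_i'(Y)\,Y'.$$

The three terms have absolute values at most $\beta L_1L_2$, $2\beta L_1L_2$ and $2\beta L_1L_2$. ∎

Let $\mathcal G_\nu$ denote convolution with $\mathcal N(0,\nu^2)$. Differentiating the Gaussian density shows that, for bounded measurable $f$,

$$\|(\mathcal G_\nu f)'\|_\infty\le\frac{\|f\|_\infty}\nu\wedge\mathrm{Lip}(f),\qquad \|(\mathcal G_\nu f)''\|_\infty\le\frac{\|f\|_\infty}{\nu^2}\wedge\frac{\mathrm{Lip}(f)}\nu.\tag{4}$$

### B.2 Proof of Theorem 3.1

We prove the following statement by backward induction on $j$.

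> $(P_j)$ From the start of episode $j$ the equilibrium is unique. Buyer $i$'s value depends only on $c_j$. As a function $V_{i,j}$ on $[0,K]$, it is the sum of a $(C_0+\lambda L)n_j$-Lipschitz function and a measurable function bounded in absolute value by $n_j\tau_j$.

In the final, possibly truncated, episode the index affects no fee. Backward induction then makes every buyer truthful. Since $\mathbb E|d_i(c+z_t)|\le C_0$, the value is $C_0n_j$-Lipschitz. This is the base case.

Assume $(P_{j+1})$, and consider episode $j$ with base fee $c$. Within the episode, the terms $\mathrm{CS}_i(x_t)-x_t\xi_{it}$ do not depend on purchases. We omit them until Step 4. Put

$$L_1=2Ln,\qquad L_2=\frac{2Ln}\tau,\qquad \beta=\frac{4Kh}{n^2m^2}=\frac{4K\tau}{An^2}.$$

Since $|\psi_t|\le2/(nm)$, the choice of $A$ gives

$$Kh\psi_t^2\le\beta,\qquad \beta L_2\le\frac1{2n},\qquad 2\beta L_1^2\le\frac\tau2,\qquad 5\beta L_1L_2\le\frac12.\tag{5}$$

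We now use a second backward induction, on the round $t$. The claim is that the equilibrium after round $t$ is unique, and that buyer $i$'s continuation payoff, discounted to round $t$, has the form $W_{i,t}(Y)$. Here $Y$ is the index just before $J_t$ is added. The function $W_{i,t}$ may depend on $c$. It is bounded and $C^2$, and

$$\|W_{i,t}'\|_\infty\le L_1,\qquad \|W_{i,t}''\|_\infty\le L_2.\tag{6}$$

*Step 1: the last round.* We have $W_{i,n}=\gamma_i\mathcal G_\tau(V_{i,j+1}\circ\mathrm{proj}_{[0,K]})$, which does not depend on $c$. Apply (4) to the two parts of $V_{i,j+1}$. Using $n_{j+1}\le\omega n$ and $\tau_{j+1}\le2\tau$, we obtain

$$\|W_{i,n}'\|_\infty\le\omega(C_0+\lambda L+2)n\le Ln,\qquad \|W_{i,n}''\|_\infty\le Ln/\tau.\tag{7}$$

*Step 2: solving round $t$.* Suppose the claim holds for rounds $t,\dots,n$. Let $y$ be the index at the start of round $t$. Once the shocks are observed, the buyers face the game of Lemma B.2 with $Y^\circ=y+\psi_tQ_t^\circ$.

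Any equilibrium must prescribe the unique solution of that game at every such history. Conversely, that solution followed by the equilibrium continuation is an equilibrium, by dynamic programming for each buyer. The solution is measurable in $c$, $y$ and the shocks, because it is a limit of fixed-point iterates.

Define $\mathcal Mf(y)=\mathbb Ef(y+\psi_tQ_t^\circ)$. For fixed $c$, this is convolution with a probability law that does not depend on $t$. Averaging Lemma B.2 over the shocks and using (5), buyer $i$'s value at the start of round $t$ is

$$v_{i,t}=\mathcal MW_{i,t}+\bar R_{i,t},\qquad \|\bar R_{i,t}\|_\infty\le\tau/2,\qquad \mathrm{Lip}(\bar R_{i,t})\le1/2.\tag{8}$$

*Step 3: accumulating the jitter.* For $t\ge2$ we have $W_{i,t-1}=\gamma_i\mathcal G_{\tau/\sqrt n}\,v_{i,t}$, which is bounded and smooth. Convolutions commute, so iterating (8) gives

$$W_{i,t-1}=\big(\gamma_i\mathcal G_{\tau/\sqrt n}\mathcal M\big)^{n-t+1}W_{i,n}+\sum_{l=1}^{n-t+1}\gamma_i^{\,l}\,\mathcal M^{l-1}\,\mathcal G_{\tau\sqrt{l/n}}\,\bar R_{i,t-1+l}.$$

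Convolution with a probability law does not increase the supremum norm of a derivative. Also

$$\sum_{l\le n}\frac1{\tau\sqrt{l/n}}\le\frac{2n}\tau.$$

Apply (4), using the supremum bound in (8) for the first derivative and the Lipschitz bound for the second. Together with (7), this gives

$$\|W_{i,t-1}'\|_\infty\le Ln+n\le L_1,\qquad \|W_{i,t-1}''\|_\infty\le\frac{Ln+n}\tau\le L_2.$$

The induction on rounds is complete.

*Step 4: the start of the episode.* Initially $y=c$. Iterate (8) through all $n$ rounds and restore the omitted surplus. Since $\mathbb E[x_t\xi_{it}]=0$,

$$V_{i,j}(c)=\sum_{t\le n}\gamma_i^{t-1}\,\mathbb E\,\mathrm{CS}_i(c+z_t)+\gamma_i^{n-1}\,\mathbb EW_{i,n}\Big(F(c)+\sum_{t<n}J_t\Big)+E_i(c),$$

where $|E_i|\le n\tau/2$. The first term is $C_0n$-Lipschitz. The second is $\lambda Ln$-Lipschitz by (7) and Lemma B.1. This proves $(P_j)$.

Finally, (3) and (6) give $|\eta_{it}|\le K|\psi_t|w_iL_1\le4KLw_i/m$. ∎

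### B.3 Proof of Lemma 3.1

Theorem 3.1 gives $|\eta_t|\le Ch/m_j$. Over an episode, distortions therefore move the index by at most $\sum_t|\psi_t\eta_t|\le Ch/m_j^2$. The total jitter has standard deviation at most $\sqrt2\,\tau_j$.

Projection does not increase the distance to $c^*$, and the shocks of episode $j$ are independent of $c_j$. So Lemma B.1 yields

$$\|c_{j+1}-c^*\|_{L^2}\le\lambda\|c_j-c^*\|_{L^2}+C\Delta_j.$$

Let $u_j=\|c_j-c^*\|_{L^2}/\Delta_j$. By (2), $u_{j+1}\le\lambda\sqrt\omega\,u_j+C$. Since $\lambda\sqrt\omega<1$ and $u_1\le K\sqrt{n_1}$, the sequence is bounded by a constant. ∎

### B.4 Proof of Theorem 3.2

We show that each round of episode $j$ contributes at most $C\Delta^2$ to each term of (1).

*Mispricing.* In both cases of Assumption 2.2, the loss in a round is at most $\frac K2\big(c-c^*+(m-\bar\sigma)\zeta_t\big)^2$. Its expectation is at most $C\Delta^2$, by Lemma 3.1 and (2).

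*Distortion when $m>\bar\sigma$.* By Theorem 3.1 and (2),

$$|\mathbb Ea_t\eta_t|\le Ch/m=Cm\cdot h/m^2\le C\Delta^2.$$

*Distortion when $m=\bar\sigma$.* There is no distortion in the final episode, so consider an earlier one. Here $\sigma>0$, so the market is linear. Put $b_i=-d_i'\le K$, and let $y$ be the index at the start of the round. Equation (3) gives

$$\eta_t=\psi_t\sum_ib_iw_i^2\,W_{i,t}'(y+\psi_tQ_t).$$

Since $a_t=c-s_t/2$,

$$\mathbb E[a_t\psi_t\mid\text{past}]=\frac1{Kn}\Big(c-\frac{c\,\mathbb E|s_t|}{2\bar\sigma}\Big)=0.$$

We may therefore subtract $W_{i,t}'(y)$ from $W_{i,t}'(y+\psi_tQ_t)$ without changing $\mathbb Ea_t\eta_t$. By (5) and (6),

$$|\mathbb Ea_t\eta_t|\le\beta L_2\,\mathbb E|a_tQ_t|\le C/n\le C\Delta^2.$$

Here $\mathbb E|a_tQ_t|\le C$ because $|\eta_t|\le Ch/m\le C$.

*Summation.* The episodes that start by round $T$ have total length at most $CT$. Also $h^2/m_j^4\le C\Phi(h,\sigma)$. Hence

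$$\sum_jn_j\Delta_j^2\le2\sum_j\big(\sqrt{n_j}\wedge\bar\sigma^{-2}\big)+CT\,\Phi(h,\sigma).$$

The lengths grow geometrically, so the remaining sum is at most $C\sqrt T$. This is at most $C\Lambda(T,\sigma)$ when $\sigma^2\sqrt T\le1$.

Suppose instead that $\sigma^2\sqrt T>1$. The episodes with $\sqrt{n_j}\le\bar\sigma^{-2}$ contribute at most $C\sigma^{-2}$ in total. There are at most $C\log(1+\sigma^2\sqrt T)$ others, each contributing $\bar\sigma^{-2}$. The sum is again at most $C\Lambda(T,\sigma)$. ∎

## C Omitted Proof in Section 4

All markets in this section have the common shock $\xi_t\sim\mathcal N(0,1)$. They satisfy Assumption 2.1 because $K\ge8$.

### C.1 Proof of Theorem 4.1

We use the van Trees inequality [22]. Suppose a scalar parameter $c$ has a smooth prior density that vanishes at the ends of its interval and has finite Fisher information $I_0$. Suppose also that the data come from a regular family with Fisher information $I(c)$. Then every estimator has Bayes squared error at least $1/(I_0+\mathbb EI(c))$.

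Fix such a prior on $[1/2,1]$, and consider the test markets $d_c(x)=(2c-x)/c^2$. Regard $a_t+s_t/2$ as an estimator of $c$. Its error is $e_t=a_t-a_t^*$. Let $D=\mathbb E\sum_te_t^2$, averaged over the prior, so that $D\le T\rho_0$.

The policy's randomization does not depend on $c$. Each volume is conditionally Gaussian with unit variance, and its mean has derivative

$$\partial_cd_c(x_l)=2(x_l-c)/c^3=(2e_l+s_l)/c^3.$$

The average Fisher information of the data up to and including $a_t$ is thus at most $C(D+t\sigma^2)$. Summing the van Trees inequality over $t$ gives

$$CD\ge\sum_{t\le T}\frac1{1+D+t\sigma^2}.$$

Let $p=\sigma^2\sqrt T$. If $p\le1$, then $CD(1+D+\sqrt T)\ge T$, so $D\ge\sqrt T/C\ge\Lambda(T,\sigma)/C$.

If $p>1$, comparison with an integral gives

$$C\sigma^2D\ge\log\Big(1+\frac{p^2}{2+\sigma^2D}\Big).$$

Either $\sigma^2D\ge p$, or the right side is at least $\log(1+p/3)$. In both cases $\sigma^2D\ge\log(1+p)/C$. ∎

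### C.2 Useful Facts for Proving Theorems 4.2 and 4.4

For a process $X$, write $\langle X\rangle=T^{-1}\mathbb E\sum_tX_t$ and $\|X\|=\langle X^2\rangle^{1/2}$. The bound on fees gives $\|x\|\le K+3$.

Let $b\in[1,2]$, and run the policy on the volumes

$$Q_t=b(2-x_t)+\xi_t+\eta_t.$$

Here $\eta$ is any square-integrable process that is chosen without seeing the future. Thus $\eta_t$ may depend on the past, on $(Z_t,a_t,\xi_t)$ and on private randomness. Put $x_t^*=1+s_t/2$ and $e_t=x_t-x_t^*=a_t-a_t^*$. For $\kappa>0$, define the *rent*

$$S_\kappa(b)=\sup_\eta\Big\{\tfrac12\big\langle(2-x)^2-(2-x^*)^2\big\rangle-\frac{\|\eta\|^2}{2\kappa}\Big\}.$$

It is bounded above by a constant. By Cauchy–Schwarz, there is a constant $C_1$ such that

$$\tfrac12\big\langle(2-x)^2-(2-x^*)^2\big\rangle\le C_1\|e\|.\tag{9}$$

We first show that weak instruments leave a large rent.

**Lemma C.1.** *Let $\mu=1\wedge\frac\kappa{\sigma^2+\rho_0}$. Then $S_\kappa(b)\ge\mu/144-2\sqrt{\rho_0}$.*

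*Proof.* Let $\delta=\mu/24$ and $c'=2/(2+\delta)$. Choose $\eta_t=-b\delta(x_t-c')$. Then

$$Q_t=b(1+\delta)(2c'-x_t)+\xi_t,$$

which is exactly the volume in a test market. Hence $e_t'=x_t-c'-s_t/2$ satisfies $\|e'\|^2\le\rho_0$. It follows that

$$\|\eta\|^2\le4\delta^2(2\rho_0+\sigma^2/2)\le8\delta^2(\sigma^2+\rho_0).$$

Since $\|2-c'-s/2\|\le2$, convexity gives

$$\tfrac12\big\langle(2-x)^2-(2-x^*)^2\big\rangle\ge\frac{(2-c')^2-1}2-2\sqrt{\rho_0}\ge\frac\delta3-2\sqrt{\rho_0}.$$

The cost $\|\eta\|^2/(2\kappa)$ is at most $4\delta^2/\mu=\delta/6$. Subtracting it proves the claim. ∎

The platform might leave a large rent and recover it through extra purchases. The next lemma shows that it cannot do so at every scale of demand.

**Lemma C.2.** *Let $\kappa=h/4$ and suppose $\rho_1<\infty$. Then*

$$S_\kappa(1)<S_0:=2C_1\sqrt{\rho_1}+128C_1^2\kappa.$$

*Proof.* Write $S=S_\kappa$ and $w=\sqrt\kappa\le1/2$. For each $b\in[1,2]$, form the following market. One patient buyer has share $w$ and demand $2-x$. The others are myopic, have demand $\frac{b-w}{1-w}(2-x)$, and are small enough that $H\le h$. Aggregate demand is $b(2-x)$.

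An equilibrium exists because $\rho_1<\infty$. In it, the myopic buyers are truthful. Up to a constant and a mean-zero term, the patient buyer's surplus is $(2-x_t)^2/2-\eta_t^2/(2\kappa)$. Her equilibrium strategy therefore attains $S(b)$. Let $x,a,e,\eta$ denote the equilibrium processes.

*Step 1: an envelope inequality.* Let $0<\iota\le2-b$. In market $b+\iota$, the distortion $\eta_t-\iota(2-x_t)$ reproduces the same volumes, and hence the same fees. Therefore

$$S(b+\iota)\ge S(b)+\frac\iota\kappa\Big(\big\langle\eta(2-x)\big\rangle-\frac\iota2\|2-x\|^2\Big).\tag{10}$$

*Step 2: the regret constraint.* We have $2-x_t=a_t-2e_t$. By (1), $b\|e\|^2-\langle a\eta\rangle\le\rho_1$. Thus

$$\big\langle\eta(2-x)\big\rangle\ge\|e\|^2-\rho_1-2\|e\|\,\|\eta\|.$$

Suppose $S(b)\ge S_0$. Then (9) gives $\|e\|\ge S(b)/C_1$ and $\|\eta\|^2\le2\kappa C_1\|e\|$. By the definition of $S_0$, these imply $\rho_1\le\|e\|^2/4$ and $\|\eta\|\le\|e\|/8$. Hence

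$$\big\langle\eta(2-x)\big\rangle\ge\frac{\|e\|^2}2\ge\frac{S(b)^2}{2C_1^2}.$$

*Step 3: the rent would diverge.* Take $\iota=1/M$, where the integer $M$ is large. The norm $\|2-x\|$ is bounded uniformly in $b$. So whenever $S(b)\ge S_0$, inequality (10) gives

$$S(b+\iota)\ge S(b)(1+p),\qquad p=\frac{\iota S(b)}{4C_1^2\kappa}.$$

Since $S$ is bounded above, we may also assume $p\le1$. Then $1/(1+p)\le1-p/2$, so

$$\frac1{S(b+\iota)}\le\frac1{S(b)}-\frac\iota{8C_1^2\kappa}.$$

If $S(1)\ge S_0$, we can apply this $M$ times to obtain

$$0<\frac1{S(2)}\le\frac1{S_0}-\frac1{8C_1^2\kappa}<0,$$

a contradiction. ∎

### C.3 Proof of Theorems 4.2 and 4.3

Theorem 4.2 is trivial if $\rho_1=\infty$. Otherwise, combine Lemmas C.1 and C.2 with $\kappa=h/4$ and $b=1$, and use $\rho_0\le\rho_1$.

For Theorem 4.3, we use the following implication for $\rho>0$:

$$1\wedge\frac h{\sigma^2+\rho}\le C\sqrt\rho\quad\Longrightarrow\quad\rho\ge\Phi(h,\sigma)/C'.\tag{11}$$

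Indeed, the hypothesis forces one of $1\le C\sqrt\rho$, $h\le2C\rho^{3/2}$ or $h\le2C\sigma^2\sqrt\rho$.

Set $\sigma_0^2=1/(4C_2)$ and $h_0=1/(2C_2)$. Suppose first that $h\le h_0$. If $\rho_1>\sigma_0^2$, then $\rho_1\ge\Phi(h,\sigma)/C$ because $\Phi\le1$. Otherwise $\sigma^2+\rho_1\le1/(2C_2)$, and so

$$\mu_1:=1\wedge\frac h{\sigma^2+\rho_1}\ge2C_2h.$$

Theorem 4.2 now gives $\mu_1\le C_2\sqrt{\rho_1}+\mu_1/2$. By (11), $\rho_1\ge\Phi(h,\sigma)/C$.

If $h>h_0$, the class of markets contains the class for $h_0$. Thus $\rho_1$ is at least a positive constant, and the same conclusion holds.

Together with Theorem 4.1, this proves the lower bound. Theorem 3.2 gives the upper bound. At $\sigma=0$ that upper bound covers every market in Assumption 2.1, which proves the last assertion. ∎

### C.4 Proof of Theorem 4.4

Let $I=\{i:v\le w_i\le2v\}$ attain $H_*$. Make each buyer $i\in I$ patient, with demand $b_i(2-x)$, where $b_i=2v/w_i\in[1,2]$. Make all other buyers myopic, with demand $2-x$. Aggregate demand is $b(2-x)$ for some $b\in[1,2]$.

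For $i\in I$, put $u_{it}=\eta_{it}/b_i$. Up to a constant and a mean-zero term,

$$\frac{\mathrm{Sur}_{it}}{b_i}=\frac{(2-x_t)^2}2-\frac{u_{it}^2}2.$$

The myopic buyers are truthful, so $\eta_t=2v\sum_{i\in I}u_{it}$. The patient buyers are therefore symmetric after rescaling. Set $\kappa=4v^2|I|\ge H_*$.

*Constructing an equilibrium.* Call the sequence of past variables $Z_l$, fees and messages the *record*. We argue backward from $V_{T+1}=0$. Suppose that from round $t+1$ there is an equilibrium in which all patient buyers have the same rescaled value $V_{t+1}$. Suppose also that this value is a bounded measurable function of the record.

Given the current record, $Z_t$ and $a_t$, let $W(Q)$ be the expectation of $V_{t+1}$ when $Q_t=Q$. Since the policy is smooth, $W$ is bounded and continuous. Let $\eta_t$ be the largest maximizer of

$$\eta\mapsto W(Q_t^\circ+\eta)-\frac{\eta^2}{2\kappa}.$$

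The maximizers form a nonempty compact set, and the largest one is measurable. Prescribe $u_{it}=\eta_t/(2v|I|)$ for every $i\in I$.

For a fixed aggregate distortion $\eta$, equal splitting minimizes $\frac12\sum_{i\in I}u_i^2$, with minimum $\eta^2/(2\kappa)$. So the prescribed profile maximizes

$$W\Big(Q_t^\circ+2v\sum_{i\in I}u_i\Big)-\frac12\sum_{i\in I}u_i^2.$$

A unilateral deviation changes this function by exactly the change in the deviator's rescaled payoff. Hence no deviation is profitable, and we have an equilibrium from round $t$. Its common value is

$$V_t=\mathbb E\Big[\frac{(2-x_t)^2}2+W(Q_t^\circ+\eta_t)-\frac{\eta_t^2}{2\kappa|I|}\ \Big|\ \text{record}\Big].$$

This is bounded and measurable, because $\eta_t^2/(2\kappa)\le2\|W\|_\infty$. The induction is complete.

*Bounding its mispricing.* Since $|I|\ge1$,

$$V_t\ge\mathbb E\Big[\frac{(2-x_t)^2}2+\max_\eta\Big\{W(Q_t^\circ+\eta)-\frac{\eta^2}{2\kappa}\Big\}\ \Big|\ \text{record}\Big].$$

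Telescoping this inequality along any process in the definition of $S_\kappa(b)$ gives

$$V_1/T\ge S_\kappa(b)+\tfrac12\big\langle(2-x^*)^2\big\rangle.$$

In the equilibrium itself, $V_1/T\le\frac12\langle(2-x)^2\rangle$. By (9) and Lemma C.1, its fee error therefore satisfies

$$C_1\|e\|\ge\frac1{144}\Big(1\wedge\frac{H_*}{\sigma^2+\rho_0}\Big)-2\sqrt{\rho_0}.$$

Apply (11) with $H_*$ in place of $h$ and $\rho=\rho_0\vee\|e\|^2$. Together with Theorem 4.1, this gives

$$T\rho\ge\big(\Lambda(T,\sigma)+T\Phi(H_*,\sigma)\big)/C.$$

Test markets can be given any shares, and their regret equals their mispricing. So either a test market or the market just constructed has $\mathrm{Mis}(T)\ge T\rho/2$.

Finally, shares below $H/2$ contribute at most $H/2$ to $H$. The remaining shares lie in $[H/2,1]$, which is covered by $\lceil\log_2(2/H)\rceil$ intervals of the form $[v,2v]$. This proves the stated bound on $H_*$. ∎
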